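# Distributed Gradient Clipping Keeps Its Linear Speedup When a Constant Fraction of the Machines Is Byzantine

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ reliable machines, distributed gradient clipping finds an $\epsilon$-stationary point of a relaxed-smooth nonconvex loss using $O(1/(N\epsilon^4))$ stochastic gradients per machine. If a fraction $\alpha$ of the machines may send arbitrary messages, known guarantees replace $1/N$ by $1/N+\alpha$ or $1/N+\alpha^2$, so the speedup stops growing with $N$. We show that this loss is avoidable. For $\alpha$ bounded away from $1/2$ from below, our algorithm uses
$$O\Big(\frac{1}{N\epsilon^4}+\frac{\alpha\log N}{\epsilon^2}\Big)$$
stochastic gradients per machine and $O(\epsilon^{-2})$ communication rounds, whenever $N=O(\epsilon^{-2})$. It requires only bounded variance, and it uses neither trusted data nor recomputation of gradients. A lower bound for all algorithms matches the first term up to a constant and the second up to the logarithm. Under bounded noise, linear speedup persists up to logarithmic factors for every fixed $\alpha<1$, if the output is a list of constant length. The main tool is an online aggregation rule that pays for the adversary once over the whole run, instead of once per round.

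## 1 Introduction

Large neural networks are trained on many machines in the hope of a linear speedup: $N$ machines should each do a $1/N$ share of the work. Training often also relies on gradient clipping [2], whose benefit is explained by the relaxed, or $(L_0,L_1)$, smoothness condition [3, 4]. Liu et al. [1] showed that the two techniques are compatible. Their algorithm CELGC attains linear speedup with $O(\epsilon^{-3})$ communication rounds, provided that every machine follows the protocol and samples from the same distribution.

This proviso becomes harder to meet as $N$ grows. A machine may have defective hardware, hold foreign data, or be controlled by an attacker. The Byzantine model [8] covers these cases by allowing an unknown fraction $\alpha$ of the machines to behave arbitrarily. Clipping is a standard defense here too [11]. However, the best nonconvex guarantees we know of are $O((1/N+\alpha)\epsilon^{-4})$ under bounded variance [11–14] and $\tilde O((1/N+\alpha^2)\epsilon^{-4})$ under bounded noise [10]. For constant $\alpha$, these are no better in order than using one reliable machine.

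There are reasons to expect this barrier to be real. It is unavoidable for convex problems [9], and for nonconvex methods built on a black-box robust aggregator [14]. This leaves the following question.

**Can nonconvex training retain linear speedup and infrequent communication when a constant fraction of the machines is Byzantine?**

We prove that it can. Faulty machines can hide a common bias inside the noise of one round. To repeat this, they must remain correlated with one another, whereas honest machines have independent noise. Nonconvex optimization takes many rounds, which gives the server time to exploit the difference. Our contributions are as follows; see also Table 1.

- We give a clipping algorithm for $\alpha<1/2$ whose leading complexity term has the same order as without faults (Theorem 1). It allows relaxed smoothness, unbounded and asymmetric noise, and heterogeneous honest machines.
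- We prove a lower bound for all algorithms (Theorem 2). It determines the minimax iteration complexity for homogeneous data, up to a factor $\log N$ on the additive term.
- We obtain linear speedup, up to logarithms, even when most machines are faulty (Theorem 3).

**Table 1.** Stochastic gradients per machine, for homogeneous data and $N\le\sigma^2/\epsilon^2$. Only the dependence on $N,\alpha,\epsilon$ is shown, with $\alpha$ bounded away from its stated limit.

| Result | Faults | Smoothness | Noise | Iteration complexity |
|---|---|---|---|---|
| CELGC [1] | none | relaxed | bounded, symmetric | $O(N^{-1}\epsilon^{-4})$ |
| Safeguarded SGD [10] | $\alpha<1/2$ | standard | bounded | $\tilde O((N^{-1}+\alpha^2)\epsilon^{-4})$ |
| Robust aggregation [11–14] | $\alpha<1/2$ | standard | bounded variance | $O((N^{-1}+\alpha)\epsilon^{-4})$ |
| **Theorem 1** | $\alpha<1/2$ | relaxed | bounded variance | $O(N^{-1}\epsilon^{-4}+\alpha\epsilon^{-2}\log N)$ |
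| **Theorem 2** | $\alpha<1/2$ | relaxed | bounded variance | $\Omega(N^{-1}\epsilon^{-4}+\alpha\epsilon^{-2})$ |
| **Theorem 3** (list output) | $\alpha<1$ | relaxed | bounded | $\tilde O(N^{-1}\epsilon^{-4}+\epsilon^{-2})$ |

## 2 Related Work

**Gradient Clipping under Relaxed Smoothness.** Single-machine guarantees were given in [3, 4], and distributed guarantees in [1] and, for heterogeneous data, in [5]. Liang and Luo [6] determined the optimal sequential complexity, extending the smooth lower bound of Arjevani et al. [7]. Parallelizing their minibatch method already gives our rate when there are no faults. Our contribution concerns $\alpha>0$.

**Byzantine-Robust Distributed Learning.** Most methods apply a robust aggregator to the current gradients or momenta [8, 11–13]. The lower bound of Shi et al. [14] concerns methods that use a worst-case aggregator with a per-call guarantee. Our aggregator has memory, so that bound does not apply. The methods of [9, 10] use history by monitoring each machine's accumulated gradients; we monitor the joint behavior of groups. Faults can also be neutralized by having several machines evaluate the same samples [16, 17], which our model does not allow. We borrow centered clipping from [11].

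**Robust Mean Estimation.** The closest idea is the online robust mean estimation of Kane et al. [18]. They treat the successive reports of a sensor as one long vector and estimate its mean block by block. Their efficient algorithm loses a factor logarithmic in the number of blocks, and they avoid this loss for certain product distributions with an inefficient method. Our distributions change adaptively with the iterates, and Theorem 1 has no logarithm in its leading term. We use pseudo-expectations as in [19, 20] and matrix exponential weights [21]; see [22] for regret methods in offline robust estimation. Theorem 3 combines a dyadic argument like that of [18] with list decoding [23] by multi-filtering [24].

## 3 Preliminaries, Notations and Problem Setup

**Preliminaries and Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $(t)_+=\max(t,0)$, and $\mathrm{clip}_\tau(y)=\min(1,\tau/\|y\|)\,y$. The notation $\tilde O$ hides polylogarithmic factors.

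**Definition 1.** A differentiable function $f$ is $(L_0,L_1)$-smooth if
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|\quad\text{whenever }L_1\|x-y\|\le1.$$

**Definition 2.** A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

**Remark.** The Hessian condition used in [1] implies Definition 1 with both constants doubled [4].

**Problem Setup.** A server with no data communicates with $N$ machines and knows the sender of each message. A fixed, unknown set $H$ of $h=N-b$ machines is honest, where $b$ is known. The objective is
$$f(x)=\frac1h\sum_{i\in H}f_i(x),\qquad x\in\mathbb R^d.$$
The other $b$ machines are faulty and may collude. Their messages may depend on the objective, the algorithm, and all samples drawn so far, including the honest samples of the current round.

**Assumption 1.**

1. $f$ is $(L_0,L_1)$-smooth, and the initial point satisfies $f(x_1)-\inf f\le\Delta$.
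2. Each query of an honest machine $i$ uses a fresh independent sample. At any $x$, the answer has mean $\nabla f_i(x)$ and variance at most $\sigma^2$, where $\sigma>0$.
3. $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $x$ and all $i\in H$.

**Remark.** The homogeneous setting is $\zeta=0$. In that setting $b$ need only bound the number of faults, since a faulty machine may behave honestly.

The *iteration complexity* is the number of stochastic gradients evaluated by each machine. Throughout,
$$\alpha=\frac bN,\qquad \theta=\frac{h-b}{h},\qquad T_\epsilon=\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon},$$
and we assume $T_\epsilon\ge1$. Except in Theorem 3, we take $1\le b<N/2$, so that $1-2\alpha\le\theta\le1$.

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Difficulty and the Algorithm Design

Suppose each honest machine averages $I$ stochastic gradients per round, so its report has variance at most $s^2=\sigma^2/I$. Linear speedup calls for a gradient estimate with squared error about $s^2/N$. Within a single round, an adversary can force squared error of order $\alpha s^2$ by sending plausible reports; attacks of this kind also work in practice [15]. Over $R$ rounds, this suggests a total error of $Rs^2/N+R\alpha s^2$.

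We reduce the total to $O(Rs^2/N+\alpha s^2\log N)$. We cannot do so by identifying the faulty machines, because they may behave honestly for as long as they like. Instead, the server keeps a belief over the possible faulty sets and uses these candidates to check one another.

Set $\epsilon_0=\epsilon/100$ and $\ell=\log(20N)$, and let
$$\eta=\frac1{L_0+L_1\epsilon},\qquad \gamma=\eta\epsilon_0,\qquad v^2=s^2+\zeta^2,$$
$$w=\frac{3v}{\theta},\qquad \tau^2=\frac{Rw^2}{\alpha\ell},\qquad Q=120Nw^2.$$

> **Algorithm 1: Cross-Checked Gradient Clipping**
>
> For $r=1,\dots,R$:
>
> 1. Broadcast $x_r$ and receive reports $g_r^1,\dots,g_r^N$. An honest report is the average of $I$ stochastic gradients at $x_r$.
> 2. Let $c_r$ minimize $\sum_i\|g_r^i-c\|$ over $c$, and put $e_r^i=\mathrm{clip}_\tau(g_r^i-c_r)$.
> 3. Put $a_r^i=e_r^i$ if $\sum_{k\le r}\|e_k^i\|^2\le2\ell\tau^2$. Otherwise machine $i$ is *muted*, and $a_r^i=0$.
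> 4. If $\sum_i\|a_r^i\|^2>Q$, *skip* the round and set $x_{r+1}=x_r$.
> 5. Otherwise pass $(a_r^i)_i$ to the aggregator of Section 4.2 and receive $\hat\mu_r$. With $\hat g_r=c_r+\hat\mu_r$, set
> $$x_{r+1}=x_r-\min\big(\eta,\gamma/\|\hat g_r\|\big)\,\hat g_r.\tag{1}$$
>
> Return $x_r$ for a uniformly random unskipped round $r$, or $x_1$ if there is none.

### 4.2 A Lemma for Online Aggregation

Let $\Omega=\{u\in\{0,1\}^N:\sum_iu_i=b\}$. We read $u\in\Omega$ as a guess of the faulty set. Given inputs $a_r^1,\dots,a_r^N$, define
$$\mu_r(u)=\frac1h\sum_i(1-u_i)a_r^i,\qquad D_r(u,u')=\frac1h\sum_iu_i'(1-u_i)\big(a_r^i-\mu_r(u)\big).$$
Here $\mu_r(u)$ is the mean over the machines that $u$ trusts. The vector $D_r(u,u')$ measures the joint deviation of those trusted machines that $u'$ accuses. If $u$ is correct and $u'$ was chosen before the round, the honest noise largely cancels in this sum.

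Let $\mathcal P_k$ be the space of functions on $\Omega$ given by polynomials of degree at most $k$. A *belief* is a linear functional $\tilde{\mathbb E}$ on $\mathcal P_4$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0\quad\text{for all }q\in\mathcal P_2.$$
Every probability distribution on $\Omega$ defines a belief. Allowing these more general pseudo-expectations keeps the description polynomial in $N$.

Define the unit vectors
$$\psi(u)=\tfrac1{\sqrt2}\big(1,\,u/\sqrt b\big),\qquad z(u)=\psi(u)\otimes\psi(u).$$
The matrix $Z(\tilde{\mathbb E})=\tilde{\mathbb E}[zz^\top]$ is positive semidefinite, has trace one, and determines the belief. These matrices form a compact convex set. Write $S(Z)=-\operatorname{tr}(Z\log Z)$ and $M=192\,bQ/(\theta h)^2$.

At call $r$, the aggregator uses only the earlier calls to choose
$$\tilde{\mathbb E}_r=\arg\max_{\tilde{\mathbb E}}\Big\{\frac1{4M}\sum_{k<r}\tilde{\mathbb E}\Big[\mathrm{err}_k-\frac6{\theta^2}\mathrm{ev}_k\Big]+S\big(Z(\tilde{\mathbb E})\big)\Big\}.\tag{2}$$
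It returns $\hat\mu_r=\tilde{\mathbb E}_r\mu_r$ and records
$$\mathrm{err}_r(u)=\|\mu_r(u)-\hat\mu_r\|^2,\qquad \mathrm{ev}_r(u)=\tilde{\mathbb E}_r\|D_r(u,\cdot)\|^2.$$
The first is the error made if $u$ is correct. The second is the evidence against $u$. Rule (2) thus favors guesses that have been served badly and have not been refuted.

**Lemma 1.** Suppose $\sum_i\|a_r^i\|^2\le Q$ at every call. For every such input sequence and every $u\in\Omega$,
$$\sum_r\mathrm{err}_r(u)\le\frac6{\theta^2}\sum_r\mathrm{ev}_r(u)+8M\log(N+1).$$

The lemma is deterministic, and its last term does not grow with the number of calls. The proof is in Appendix B. Problem (2) is a convex program of size polynomial in $N$, which sees the reports only through their inner products.

### 4.3 Main Results

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, $1\le b<N/2$, and $\epsilon\ge C\alpha\zeta/\theta$. Run Algorithm 1 with
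$$R=\Big\lceil C\Big(T_\epsilon+\ell+\frac{\alpha\zeta^2\ell}{\theta^4\epsilon^2}\Big)\Big\rceil,\qquad I=\Big\lceil\frac{C\sigma^2}{\theta^4\epsilon^2}\Big(\frac1N+\frac{\alpha\ell}{R}\Big)\Big\rceil.$$
Against every adversary, the output is $\epsilon$-stationary with probability at least $2/3$.

In particular, let $\zeta=0$, $\alpha\le0.49$ and $N\le\sigma^2/\epsilon^2$. Then the algorithm uses $O(T_\epsilon+\log N)$ rounds, and its iteration complexity is
$$O\Big(\frac{\Delta L_0\sigma^2}{N\epsilon^4}+\frac{\Delta L_1\sigma^2}{N\epsilon^3}+\frac{\alpha\sigma^2\log N}{\epsilon^2}\Big).\tag{3}$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $1\le b<N/2$, $\sigma\ge2\epsilon$ and $\epsilon^2\le c\Delta L_0$. Consider any randomized algorithm, with unrestricted communication, that finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance of Assumption 1, in every dimension.

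1. Even for $\zeta=0$, its iteration complexity is at least
$$c\Big(\frac{\Delta L_0\sigma^2}{N\epsilon^4}+\frac{\Delta L_1\sigma^2}{N\epsilon^3}+\frac{\alpha\sigma^2}{\epsilon^2}\Big).$$
2. If $\alpha\zeta\ge2\epsilon$, no such algorithm exists.

**Remark.** When $b\log N\le T_\epsilon$, the last term of (3) is dominated. The complexity is then within a constant factor of the optimum without faults. For fixed problem parameters with $L_0>0$, this allows $N$ of order $\epsilon^{-2}/\log(1/\epsilon)$. In comparison, [1] requires $N\le1/\epsilon$ and $b=0$. Part 2 shows that the restriction on heterogeneity has the right order when $\theta$ is constant.

If $\alpha\ge1/2$, a group of faulty machines can imitate the honest group on a different objective. The server must then be allowed to return several points.

**Theorem 3.** Suppose Assumption 1 holds with $\zeta=0$, and the gradient noise has norm at most $\sigma$ almost surely. Let $h=\beta N\ge14$, for any $\beta\in(0,1]$. There is an algorithm with $O(T_\epsilon)$ rounds and iteration complexity
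$$\tilde O\Big(\frac{T_\epsilon}{\beta^2}+\frac{T_\epsilon\sigma^2}{\beta^7N\epsilon^2}+\frac{\sigma^2}{\beta^4\epsilon^2}\Big)$$
that returns at most $4/\beta^2$ points. With probability at least $2/3$, one of them is $\epsilon$-stationary.

**Remark.** An honest machine can then select an $O(\epsilon)$-stationary point from the list by estimating each gradient itself. This costs a further $\tilde O(\sigma^2/(\beta^2\epsilon^2))$ samples.

Theorems 2 and 3 are proved in Appendices D and E.

### 4.4 Sketch of the Proof of Theorem 1

The proof uses three further lemmas, all proved in Appendix C. The first says that Steps 2–4 provide the bound needed by Lemma 1 while barely affecting the honest reports. Define the clipping distortion
$$\Xi_r=\frac1h\sum_{i\in H}\|e_r^i-(g_r^i-c_r)\|.$$

**Lemma 2.** Let $R\ge\ell$.

1. The event $\mathcal G$ that no honest machine is ever muted has probability at least $19/20$.
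2. With probability at least $19/20$, at most $R/2$ rounds are skipped.
3. For every $r$, $\ \mathbb E\,\Xi_r^2\le\alpha\ell v^2/R+10s^2/(\theta^2h)$.

The belief is fixed before the current samples are drawn. The evidence against the true faulty set is therefore small in expectation, whatever the adversary did earlier. Together with Lemma 1, this bounds the total error.

**Lemma 3.** Let $R\ge\ell$, and let $\mathcal A$ be the set of unskipped rounds. Then
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{r\in\mathcal A}\|\hat g_r-\nabla f(x_r)\|^2\Big]=O\Big(\frac{Rs^2}{\theta^4N}+\frac{R\alpha^2\zeta^2}{\theta^2}+\frac{\alpha\ell v^2}{\theta^4}\Big).$$

Finally, clipped descent needs only a small total error. It does not need unbiased estimates.

**Lemma 4.** Suppose $m\ge10^4T_\epsilon$ consecutive updates (1), starting at $x_1$, use estimates whose total squared error is at most $m\epsilon_0^2$. Then at least $9m/10$ of these updates start from an $\epsilon$-stationary point.

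**Putting the Lemmas Together.** The choices of $R$ and $I$ make the bound of Lemma 3 a small multiple of $R\epsilon_0^2$. Lemma 2 supplies at least $R/2$ updates, and Lemma 4 shows that most of them start from stationary points.

## 5 Conclusion

In nonconvex stochastic optimization, the cost of Byzantine machines is additive. Up to a logarithm, it equals the cost of estimating a single gradient robustly. Distributed clipping therefore keeps its linear speedup in the presence of a constant fraction of faults.

Our results need a fixed faulty set and identifiable senders. They are theoretical: we ran no experiments, and solving (2) would be expensive for large $N$. The necessity of the logarithm in (3), and the optimal dependence on $\theta$ and $\beta$, remain open.

## References

[1] M. Liu, Z. Zhuang, Y. Lei, C. Liao. A communication-efficient distributed gradient clipping algorithm for training deep neural networks. NeurIPS, 2022.

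[2] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. ICML, 2013.

[3] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

[4] B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS, 2020.

[5] M. Crawshaw, Y. Bao, M. Liu. EPISODE: Episodic gradient clipping with periodic resampled corrections for federated learning with heterogeneous data. ICLR, 2023.

[6] Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.

[7] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[8] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

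[9] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[10] Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.

[11] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[12] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[13] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.

[14] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. 2025.

[15] G. Baruch, M. Baruch, Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. NeurIPS, 2019.

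[16] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.

[17] E. Gorbunov, A. Borzunov, M. Diskin, M. Ryabinin. Secure distributed training at scale. ICML, 2022.

[18] D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA, 2024.

[19] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[20] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[21] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

[22] S. Hopkins, J. Li, F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. NeurIPS, 2020.

[23] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

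[24] I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS, 2020.

[25] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[26] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.

# Appendix

## A Standard Facts and a Useful Lemma

A *density matrix* is a positive semidefinite matrix of trace one. For symmetric matrices, write $\langle X,Y\rangle=\operatorname{tr}(XY)$. We use three standard facts.

- **Gibbs variational principle.** For a density matrix $Z$, $\langle X,Z\rangle+S(Z)\le\log\operatorname{tr}e^X$.
- **Golden–Thompson inequality.** $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **Vector Hoeffding inequality [25].** If $\xi$ averages $I$ independent centered vectors of norm at most $\sigma$, then $\Pr(\|\xi\|^2>2t\sigma^2/I)\le2e^{-t}$.

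The next lemma is the usual estimate for matrix exponential weights [21], stated for a constrained set.

**Lemma 5.** Let $\mathcal Z$ be a compact convex set of density matrices, and define
$$\Phi(Y)=\max_{Z'\in\mathcal Z}\{\langle Y,Z'\rangle+S(Z')\}.$$
If $Z$ attains $\Phi(Y)$ and $X$ is symmetric with $\|X\|\le1$, then
$$\Phi(Y+X)\le\Phi(Y)+\langle Z,X+X^2\rangle.$$

*Proof.* The range of every $Z'\in\mathcal Z$ lies in the range of $Z$. Otherwise $S$ would have derivative $+\infty$ at $Z$ in the direction $Z'-Z$, contradicting optimality. Work on this range, and let $X_0$ be the compression of $X$ to it.

First-order optimality gives $\langle Y-\log Z,Z'-Z\rangle\le0$. Hence
$$\begin{aligned}
\langle Y+X,Z'\rangle+S(Z')&\le\Phi(Y)+\langle\log Z+X_0,Z'\rangle+S(Z')\\
&\le\Phi(Y)+\log\operatorname{tr}(Ze^{X_0}),
\end{aligned}$$
by the first two facts above. Conclude using $e^{X_0}\preceq\mathrm{Id}+X_0+X_0^2$, $\log(1+t)\le t$, and $\langle Z,X_0^2\rangle\le\langle Z,X^2\rangle$. ∎

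## B Proof of Lemma 1

Fix a call and drop its index. Put $U=\tilde{\mathbb E}[uu^\top]$. Then
$$U\succeq0,\qquad 0\le U_{ij}\le1,\qquad \operatorname{tr}U=b,\qquad \sum_{i,j}U_{ij}=b^2.\tag{4}$$
The entrywise bounds hold because $u_iu_j$ and $1-u_iu_j$ equal their own squares on $\Omega$.

**Step 1: disagreement produces evidence.** Since $\sum_i(1-u_i)(a^i-\mu(u))=0$ on $\Omega$,
$$D(u,u')=\frac1h\sum_i(1-u_i)(1-u_i')\big(\mu(u)-a^i\big).$$
Put $q=\frac1h\sum_iu_iu_i'$ and $y=\mu(u)-\mu(u')$. Because $\frac1h\sum_i(1-u_i)(1-u_i')=\theta+q$,
$$D(u,u')-D(u',u)=(\theta+q)\,y.$$
Consequently, on $\Omega\times\Omega$,
$$\begin{aligned}
&2\|D(u,u')\|^2+2\|D(u',u)\|^2-\theta^2\|y\|^2\\
&\qquad=\|D(u,u')+D(u',u)\|^2+\|qy\|^2+\frac{2\theta}h\sum_i\|u_iu_i'y\|^2.
\end{aligned}$$

The right side is a sum of squares of elements of $\mathcal P_2\otimes\mathcal P_2$. The functional $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ is nonnegative on such squares, since a Kronecker product of positive semidefinite matrices is positive semidefinite. It maps $\|y\|^2$ to $2\tilde{\mathbb E}\,\mathrm{err}$, and each of $\|D(u,u')\|^2$ and $\|D(u',u)\|^2$ to $\tilde{\mathbb E}\,\mathrm{ev}$. Therefore
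$$\tilde{\mathbb E}\,\mathrm{err}\le\frac2{\theta^2}\,\tilde{\mathbb E}\,\mathrm{ev}.\tag{5}$$

**Step 2: both scores are small quadratic forms.** We construct matrices $A,B$ such that, on $\Omega$,
$$\mathrm{err}=z^\top Az,\qquad \frac6{\theta^2}\mathrm{ev}=z^\top Bz,\qquad 0\preceq A,B\preceq M\,\mathrm{Id}.\tag{6}$$

Both scores are unchanged by a common translation of the inputs, and centering does not increase $\sum_i\|a^i\|^2$. So assume $\sum_ia^i=0$, which gives $\mu(u)=-\frac1h\sum_iu_ia^i$. Put $m=bQ/h^2$. By (4),
$$\tilde{\mathbb E}\Big\|\sum_iu_ia^i\Big\|^2\le bQ,\qquad \|\hat\mu\|^2\le\tilde{\mathbb E}\|\mu\|^2\le m.$$

An affine map $\phi(u)=k_0+\sum_iu_ik_i$ is a linear map of $\psi(u)$, with squared Frobenius norm
$$[\phi]^2=2\Big(\|k_0\|^2+b\sum_i\|k_i\|^2\Big).$$
If $\chi$ is a scalar affine map, then $\chi\phi$ is a linear map of $z(u)$ with Frobenius norm $[\chi][\phi]$.

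We have $[1]^2=2$, $[\mu]^2\le2m$ and $[\mu-\hat\mu]^2\le4m$. Thus $\mu-\hat\mu=Kz$ with $\|K\|_F^2\le8m$. Take $A=K^\top K$.

Next write $D(\cdot,u')=1\cdot\phi_{u'}-\chi_{u'}\mu$, where
$$\phi_{u'}(u)=\frac1h\sum_iu_i'(1-u_i)a^i,\qquad \chi_{u'}(u)=\frac1h\Big(b-\sum_iu_i'u_i\Big).$$
Applying $\tilde{\mathbb E}$ in the variable $u'$,
$$\tilde{\mathbb E}[\phi_{u'}]^2=\frac2{h^2}\,\tilde{\mathbb E}\Big(\Big\|\sum_iu_i'a^i\Big\|^2+b\sum_iu_i'\|a^i\|^2\Big)\le4m.$$
Also $[\chi_{u'}]^2=4b^2/h^2\le4$ is constant on $\Omega$. Hence $D(\cdot,u')=K_{u'}z$, where $K_{u'}$ is affine in $u'$ and
$$\tilde{\mathbb E}\|K_{u'}\|_F^2\le2(2\cdot4m)+2(4\cdot2m)=32m.$$
Take $B=6\theta^{-2}\,\tilde{\mathbb E}[K_{u'}^\top K_{u'}]$. It is positive semidefinite, with trace at most $192m/\theta^2=M$. This proves (6).

**Step 3: the potential never increases.** Let $X_r=(A_r-B_r)/(4M)$, and let $\mathcal Z$ be the set of matrices $Z(\tilde{\mathbb E})$. By (2), $Z_r=Z(\tilde{\mathbb E}_r)$ attains $\Phi(\sum_{k<r}X_k)$. By (6), $\|X_r\|\le1$ and
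$$X_r^2\preceq\frac{2(A_r^2+B_r^2)}{16M^2}\preceq\frac{A_r+B_r}{8M}.$$
Using (5),
$$\langle Z_r,X_r+X_r^2\rangle\le\frac{3\langle Z_r,A_r\rangle-\langle Z_r,B_r\rangle}{8M}\le0.$$
Lemma 5 now gives $\Phi(\sum_rX_r)\le\Phi(0)\le2\log(N+1)$.

Evaluation at any $u\in\Omega$ is a belief of entropy zero. Therefore
$$\frac1{4M}\sum_r\Big(\mathrm{err}_r(u)-\frac6{\theta^2}\mathrm{ev}_r(u)\Big)\le2\log(N+1).\qquad∎$$

## C Proof of Theorem 1

Write $\nabla_r=\nabla f(x_r)$. Let $\mathbb E_r$ denote expectation conditional on everything before the samples of round $r$. A bar denotes an average over $H$.

### C.1 Proof of Lemma 2

Fix $r$ and put $p_i=\|g_r^i-\nabla_r\|$ for $i\in H$. These variables are conditionally independent, and $\mathbb E_rp_i^2\le v^2$. By the optimality of $c_r$ and the triangle inequality,
$$0\ge\sum_{i=1}^N\big(\|g_r^i-c_r\|-\|g_r^i-\nabla_r\|\big)\ge(h-b)\|c_r-\nabla_r\|-2\sum_{i\in H}p_i.$$
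It follows that
$$\|c_r-\nabla_r\|\le\frac{2\bar p}\theta,\qquad \mathbb E_r\|e_r^i\|^2\le\mathbb E_r\|g_r^i-c_r\|^2\le w^2\quad(i\in H).\tag{7}$$

*Part 1.* For honest $i$, the variables $\|e_r^i\|^2/\tau^2$ lie in $[0,1]$. Their conditional means are at most $\alpha\ell/R$. Since $\exp(t)\le1+2t$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_r\|e_r^i\|^2/\tau^2\Big)\le\exp(2\alpha\ell)\le\exp(\ell).$$
Machine $i$ is therefore muted with probability at most $\exp(-\ell)=1/(20N)$. Take a union bound.

*Part 2.* Muting ensures $\sum_r\|a_r^i\|^2\le2\ell\tau^2=2Rw^2/\alpha$ for every machine. Use this for the faulty machines and (7) for the honest ones to get
$$\mathbb E\sum_{r,i}\|a_r^i\|^2\le3NRw^2.$$
The expected number of skipped rounds is at most $3NRw^2/Q=R/40$. Apply Markov's inequality.

*Part 3.* Since $R\ge\ell$ and $\alpha<1/2$, we have $\tau\ge\sqrt2\,w\ge4v/\theta$. Also $\mathbb E_r\bar p\le v$. By (7),
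$$\Xi_r=\frac1h\sum_{i\in H}\big(\|g_r^i-c_r\|-\tau\big)_+\le\frac1h\sum_{i\in H}(p_i-\tau/2)_++\frac2\theta\big(\bar p-\mathbb E_r\bar p\big)_+.$$

Any $1$-Lipschitz function of an honest report has conditional variance at most $s^2$. Moreover, $(p_i-\tau/2)_+\le p_i^2/(2\tau)$. Independence therefore gives
$$\mathbb E_r\Xi_r^2\le2\Big(\frac{v^4}{4\tau^2}+\frac{s^2}h\Big)+\frac{8s^2}{\theta^2h}\le\frac{\alpha\ell v^2}R+\frac{10s^2}{\theta^2h}.\qquad∎$$

### C.2 Proof of Lemma 3

Let $u^*$ indicate the true faulty set. For every round $r$, skipped or not, let $U_r$ be the matrix (4) of the belief that the aggregator would use. This matrix is determined before the round's samples are drawn.

For a family of vectors $y=(y^i)_{i\in H}$, define the seminorm
$$|y|_r^2=\frac1{h^2}\sum_{i,j\in H}(U_r)_{ij}\,\langle y^i-\bar y,\,y^j-\bar y\rangle.$$
For honest $i$, decompose
$$e_r^i=(\nabla_r-c_r)+\xi_r^i+\nu_r^i+\delta_r^i,$$
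where
$$\xi_r^i=g_r^i-\nabla f_i(x_r),\qquad \nu_r^i=\nabla f_i(x_r)-\nabla_r,\qquad \delta_r^i=e_r^i-(g_r^i-c_r).$$
The common term $\nabla_r-c_r$ has seminorm zero, and $\bar\nu_r=0$. On $\mathcal G$, each $r\in\mathcal A$ thus satisfies
$$\mathrm{ev}_r(u^*)=|e_r|_r^2\le3\big(|\xi_r|_r^2+|\nu_r|_r^2+|\delta_r|_r^2\big),\tag{8}$$
$$\|\hat g_r-\nabla_r\|^2\le3\big(\mathrm{err}_r(u^*)+\|\bar\xi_r\|^2+\Xi_r^2\big).\tag{9}$$

Let $\Pi$ be the centering projection on $\mathbb R^H$, and let $U_r^H$ be the principal submatrix on $H$. The vectors $\xi_r^i$ are conditionally independent and centered, so
$$\mathbb E_r|\xi_r|_r^2\le\frac{s^2}{h^2}\operatorname{tr}(\Pi U_r^H\Pi)\le\frac{bs^2}{h^2},\qquad \mathbb E_r\|\bar\xi_r\|^2\le\frac{s^2}h.$$
The entrywise properties in (4) give
$$|\nu_r|_r^2\le\frac{b^2\zeta^2}{h^2},\qquad |\delta_r|_r^2\le\Big(\frac1h\sum_{i\in H}\|\delta_r^i-\bar\delta_r\|\Big)^2\le4\Xi_r^2.$$

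Sum (9) over $\mathcal A$, and apply Lemma 1 at $u^*$ followed by (8). Every resulting term is nonnegative. We may therefore extend the sums to all rounds and drop $\mathbf 1_{\mathcal G}$ before taking expectations. This gives the bound
$$O\Big(\frac{Rs^2}{\theta^2h}+\frac{Rb^2\zeta^2}{\theta^2h^2}+\frac1{\theta^2}\sum_r\mathbb E\,\Xi_r^2+M\ell\Big).$$
Finish using Lemma 2(3), $h\ge N/2$, and $M=O(\alpha v^2/\theta^4)$. ∎

### C.3 Proof of Lemma 4

Consider one update from $x$ to $x^+$. Put $G=\|\nabla f(x)\|$ and $E=\|\hat g-\nabla f(x)\|$. The step is $-\gamma\hat g/\max(\epsilon_0,\|\hat g\|)$, and
$$\frac{\langle\nabla f(x),\hat g\rangle}{\max(\epsilon_0,\|\hat g\|)}\ge\|\hat g\|-\frac{\epsilon_0}4-E\ge G-\frac{\epsilon_0}4-2E.$$
We have $L_0\gamma\le\epsilon_0$ and $L_1\gamma\le1$. Integrating Definition 1 along the step gives
$$\begin{aligned}
f(x^+)-f(x)&\le-\gamma\Big(G-\frac{\epsilon_0}4-2E\Big)+\frac{(L_0+L_1G)\gamma^2}2\\
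&\le-\gamma\Big(\frac G2-\epsilon_0-2E\Big).
\end{aligned}$$

The average of $E$ over the $m$ updates is at most $\epsilon_0$, by Cauchy–Schwarz. Also $\Delta/(\gamma\epsilon_0)=10^4T_\epsilon\le m$. Summing the last display shows that the average of $G$ is at most
$$\frac{2\Delta}{\gamma m}+6\epsilon_0\le8\epsilon_0<\frac\epsilon{10}.$$
Markov's inequality completes the proof. ∎

### C.4 Main Proof of Theorem 1

For $C$ large enough, we have $R\ge\max(\ell,\,2\cdot10^4T_\epsilon)$, and the bound in Lemma 3 is at most $R\epsilon_0^2/20$. By Lemma 2 and Markov's inequality, with probability at least $4/5$,
$$|\mathcal A|\ge\frac R2\qquad\text{and}\qquad\sum_{r\in\mathcal A}\|\hat g_r-\nabla_r\|^2\le\frac{R\epsilon_0^2}2.$$
Skipped rounds do not move the iterate, so Lemma 4 applies to the updates in $\mathcal A$. The success probability is at least $\frac45\cdot\frac9{10}>\frac23$.

For (3), observe that
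$$RI\le R+\frac{C\sigma^2}{\theta^4\epsilon^2}\Big(\frac RN+\alpha\ell\Big),$$
and use $R=O(T_\epsilon+\ell)$, $1\le\sigma^2/(N\epsilon^2)$ and $1/N\le\alpha$. ∎

## D Proof of Theorem 2

Let $n$ be the iteration complexity, and take the initial point to be $0$.

**The fault-free terms.** We use the following result of Liang and Luo [6, Lemmas 3.4, 4.3 and 4.4, with $p=2$].

> There is an absolute constant $c'>0$ such that the following holds when $T_\epsilon\ge1/c'$. For every randomized sequential algorithm making at most $c'T_\epsilon\sigma^2/\epsilon^2$ queries, there are an $(L_0,L_1)$-smooth function with initial gap at most $\Delta$ and an unbiased oracle with variance at most $\sigma^2$ on which the output is $\epsilon$-stationary with probability at most $1/2$.

When all machines follow the protocol, a sequential algorithm can simulate them with $Nn$ queries. Hence $n\ge c'T_\epsilon\sigma^2/(N\epsilon^2)$.

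**The additive term.** We use the standard two-point contamination argument, as in [26]. On $\mathbb R$, let
$$f_\pm(x)=\frac{L_0}2x^2\pm2\epsilon x.$$
Both functions have initial gap $2\epsilon^2/L_0\le\Delta$, and no point is $\epsilon$-stationary for both. Put $p=4\epsilon^2/\sigma^2\le1$. The oracle returns $L_0x+\omega$, where $\omega=\pm2\epsilon/p$ with probability $p$ and $\omega=0$ otherwise. It is unbiased, with variance at most $\sigma^2$.

The $n$ values of $\omega$ at one machine form a tape with law $(1-\pi)P_0+\pi P_\pm$. Here $P_0$ is the point mass on the zero tape, $P_\pm$ is the law conditioned on a nonzero tape, and $\pi\le np$.

Under $f_\pm$, corrupt each machine independently with probability $\pi/(1+\pi)$. A corrupted machine follows the protocol using a tape drawn from $P_\mp$. For either sign, the tapes are then independent with the same law,
$$\frac{(1-\pi)P_0+\pi P_++\pi P_-}{1+\pi}.$$
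The two success probabilities must therefore sum to at most one.

Suppose $np\le\alpha/10$. By Markov's inequality, at most $b$ machines are corrupted with probability at least $9/10$. Each success probability is then at least $\frac9{10}\cdot\frac23>\frac12$, a contradiction. Thus $n>\alpha\sigma^2/(40\epsilon^2)$. Averaging the two lower bounds proves Part 1.

**Heterogeneity.** This follows the argument of [12]. Let $t=2\epsilon h/b$, so that $t\le2\epsilon/\alpha\le\zeta$. Give one group of $b$ machines the exact gradient $L_0x+t$, a second group of $b$ machines $L_0x-t$, and the others $L_0x$.

If the second group is faulty, the objective is $f_+$. If the first group is faulty, it is $f_-$. Both instances satisfy Assumption 1 and produce identical transcripts, so no algorithm succeeds on both with probability $2/3$. ∎

## E Proof of Theorem 3

### E.1 A Splitting Lemma

**Lemma 6.** Let $n\ge7$ and $W>0$. Suppose real numbers $y_1,\dots,y_n$ with mean $\bar y$ satisfy
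$$\sum_i(y_i-\bar y)^2>40W(1+\log n).$$
After possibly negating them and then sorting in decreasing order, there is an integer $1\le k\le(n+1)/3$ with $y_k-y_{2k}>\sqrt{W/k}$.

*Proof.* Suppose there is no such $k$ for either sign. Let $t$ be a median and $k_0=\lfloor(n+1)/3\rfloor$. Since $n\ge7$, we have $2k_0\ge(n+1)/2$. Thus $y_{2k_0}\le t$ and $y_{k_0}\le t+\sqrt{W/k_0}$.

For $k\le k_0$, double the index until it exceeds $k_0$. Summing the gaps gives
$$y_k-t\le\Big(\frac1{1-2^{-1/2}}+1\Big)\sqrt{W/k}\le\sqrt{20W/k}.$$
For $k_0<k\le2k_0$, we have $y_k-t\le\sqrt{2W/k}$. Hence $\sum_k(y_k-t)_+^2\le20W(1+\log n)$.

The same bound holds for the values below $t$. Since $\sum_i(y_i-\bar y)^2\le\sum_i(y_i-t)^2$, this contradicts the hypothesis. ∎

### E.2 The Algorithm

Let $R$ be the least power of two that is at least $10^4T_\epsilon$. With $s^2=\sigma^2/I$, set
$$P=\frac4{\beta^2},\qquad \ell'=\log(80NPR),\qquad \Lambda=2s^2(PR+h\ell'^2),$$
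$$W=\frac{8\Lambda}\beta,\qquad \Lambda'=40W(1+\log N).$$

The server maintains *branches*. Each consists of a set $V$ of machines, an iterate, and a history of reports. Initially there is one branch, containing all machines and the point $x_1$. Each round has three steps.

1. For each branch, every machine reports an average of $I$ fresh stochastic gradients at that branch's iterate. Let $Y_i$ be the concatenation of machine $i$'s reports along the branch's history, and let $\bar Y_V$ be their mean over $V$.
2. While some branch has a unit vector $\omega$ with $\sum_{i\in V}\langle\omega,Y_i-\bar Y_V\rangle^2>\Lambda'$, apply Lemma 6 to the numbers $\langle\omega,Y_i\rangle$, $i\in V$. Replace the branch by two children that inherit its iterate and history. One child drops the top $k$ machines, and the other keeps only the top $2k-1$. Discard any child with fewer than $h/2$ machines.
3. Each remaining branch takes step (1), using the mean of the current reports over its set.

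After $R$ rounds, each surviving branch returns a uniformly random one of the $R$ points queried along its history.

Every branch has at least $h/2\ge7$ machines, so Lemma 6 applies. Both children are strictly smaller than their parent, so Step 2 terminates. For a parent of size $n\ge3k-1$,
$$(n-k)^2+(2k-1)^2\le n^2.$$
The sum of $|V|^2$ over all branches therefore never exceeds $N^2$, and there are at most $P$ branches at any time.

### E.3 Main Proof of Theorem 3

**Honest noise is spectrally small.** Enumerate the at most $PR$ queried points by $j$. Let $\xi_j^i$ be the noise in the report of honest machine $i$, and put
$$\Gamma_j=\big(\langle\xi_j^i,\xi_j^{i'}\rangle\big)_{i,i'\in H}.$$
Given the past, the expectation of $\Gamma_j$ is at most $s^2\,\mathrm{Id}$.

Put $M'=2hs^2\ell'$ and $\Gamma_j'=\Gamma_j\mathbf 1\{\operatorname{tr}\Gamma_j\le M'\}$. By the vector Hoeffding inequality and a union bound, $\Gamma_j'=\Gamma_j$ for all $j$ with probability at least $39/40$.

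Since $e^{\Gamma_j'/M'}\preceq\mathrm{Id}+2\Gamma_j'/M'$, repeated use of Golden–Thompson gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_j\Gamma_j'/M'\Big)\le h\exp(2PRs^2/M').$$
By Markov's inequality, $\|\sum_j\Gamma_j'\|>\Lambda$ has probability at most $he^{-\ell'}\le1/80$. Thus $\|\sum_j\Gamma_j\|\le\Lambda$ with probability at least $19/20$. Assume this event from now on.

Consider any branch, and let $Y^*$ concatenate the true gradients along its history. Its noise Gram matrix is a partial sum of the $\Gamma_j$. Hence
$$\sum_{i\in H}\langle\omega,Y_i-Y^*\rangle^2\le\Lambda\quad\text{for every unit vector }\omega.\tag{10}$$

**One branch keeps half of the honest machines.** At a split, orient $\omega$ as in Lemma 6. Compare $\langle\omega,Y^*\rangle$ with the midpoint of $y_k$ and $y_{2k}$. Follow the first child if it is below the midpoint, and the second child otherwise.

The chosen child drops at least $k$ machines. All of them have projections more than $\frac12\sqrt{W/k}$ away from $\langle\omega,Y^*\rangle$. By (10), at most $4k\Lambda/W=\beta k/2$ of them are honest.

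Along this line of descent, at most a $\beta/2$ fraction of the dropped machines is honest. At most $\beta N/2=h/2$ honest machines are therefore lost, and the branch is never discarded. Let $V_1\supseteq\dots\supseteq V_R$ be its sets in Step 3 of the successive rounds.

**Its total gradient error is small.** Let $m_r(V)$ be the mean over $V$ of this branch's reports in round $r$. Suppose $V'\subseteq V_t$ and $|V'|\ge h/2$. Deviations from the mean sum to zero over $V_t$, so the stopping condition of Step 2 and Cauchy–Schwarz give
$$\sum_{r\le t}\|m_r(V')-m_r(V_t)\|^2\le\frac{4\Lambda'\,|V_t\setminus V'|}{h^2}.\tag{11}$$

Let $J=\log_2R$, and let $r(j)$ be $r$ rounded up to a multiple of $2^j$. Then
$$\begin{aligned}
m_r(V_r)-\nabla f(x_r)={}&\sum_{j=0}^{J-1}\big[m_r(V_{r(j)})-m_r(V_{r(j+1)})\big]\\
&+\big[m_r(V_R)-m_r(V_R\cap H)\big]\\
&+\big[m_r(V_R\cap H)-\nabla f(x_r)\big].
\end{aligned}$$
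For each of these $J+2$ terms, the squared norms summed over $r$ are at most $4\Lambda'N/h^2$:

- At level $j$, only rounds for which $t=r(j)$ is an odd multiple of $2^j$ contribute. Group them by $t$ and apply (11). The sets $V_t\setminus V_{t+2^j}$ are disjoint.
- For the next term, apply (11) with $t=R$ and $V'=V_R\cap H$.
- For the last term, (10) gives the bound $\Lambda/|V_R\cap H|\le2\Lambda/h$.

By the triangle inequality,
$$\sum_{r=1}^R\|m_r(V_r)-\nabla f(x_r)\|^2\le\frac{4(J+2)^2\Lambda'N}{h^2}=\tilde O\Big(\frac{\sigma^2}I\Big(\frac R{\beta^5N}+\frac1{\beta^2}\Big)\Big).$$
This is at most $R\epsilon_0^2$ for a suitable
$$I=\tilde O\Big(1+\frac{\sigma^2}{\epsilon^2}\Big(\frac1{\beta^5N}+\frac1{\beta^2R}\Big)\Big).$$

By Lemma 4, this branch returns an $\epsilon$-stationary point with conditional probability at least $9/10$. The overall success probability is at least $\frac{19}{20}\cdot\frac9{10}>\frac23$. Each machine evaluates at most $PIR$ stochastic gradients, which is the stated bound. ∎
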